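# Testing Normality Is EXPSPACE-Complete, Even for Prime Ideals of Totally Real Varieties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast tests for invariance of a real variety assume that its equations are nondegenerate. We determine the cost of certifying several forms of nondegeneracy for ideals with rational generators. Deciding whether the quotient ring is normal is EXPSPACE-complete, even if the ideal is promised to be homogeneous and prime with a totally real zero set. For each fixed $p\ge1$, Serre's condition $(S_p)$ is EXPSPACE-complete even if $(S_{p-1})$ is promised. The construction also gives normal graded domains, defined by polynomially many variables and equations of polynomial degree, whose Castelnuovo–Mumford regularity is doubly exponential. Doubly exponential regularity likewise occurs for quadratic ideals, not necessarily prime, whose resolutions are linear for any fixed number of steps.

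## 1. Introduction

A safety proof for polynomial differential equations usually rests on an invariant set, and the cheapest invariants to check are those for which one Lie derivative suffices. Simmons and Platzer [1, Section 4.4] isolate such a class. Suppose that the polynomials $A$ generate a radical ideal and that $\mathbf V_{\mathbb C}(A)$ is *totally real*, meaning that its real points are Zariski dense. Then $\mathbf V_{\mathbb R}(A)$ is invariant exactly when the Lie derivative of each member of $A$ lies in $(A)$. They ask whether these hypotheses can be verified efficiently, and leave open whether the worst case is singly or doubly exponential.

Behind this question lies a broader one: how well behaved must equations be before their algebraic properties become tractable? The doubly exponential phenomena found by Mayr and Meyer [2] are commonly attributed to embedded components [3, 4]. This suggests two ways around them. One could work only with ideals already known to be prime. Alternatively, one could settle for a sound test that need only accept very good inputs, such as ideals with normal quotient rings.

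We show that neither restriction removes the difficulty. The natural scale is given by Serre's conditions. Condition $(S_1)$ excludes embedded components, $(S_2)$ is the depth condition needed for normality, and the conditions $(S_p)$ approach the Cohen–Macaulay property as $p$ grows. Our results concern ideals with rational generators.

* **Normality is EXPSPACE-complete**, even for homogeneous prime ideals of totally real varieties. For each fixed $p\geq1$, deciding $(S_p)$ is EXPSPACE-complete even when $(S_{p-1})$ is promised. For $p\ge3$, normality may be promised as well. The case $p=1$ shows that the hypotheses of Simmons and Platzer are EXPSPACE-hard to verify (Corollary 16).
* **Normal varieties can have doubly exponential regularity.** For each fixed $p$ there are homogeneous prime ideals in $n^{O(1)}$ variables, generated in degree $n^{O(1)}$, with normal $(S_p)$ quotient and regularity at least $2^{2^n}$. There are also quadratic ideals in $n^{O(1)}$ variables, not necessarily prime, with that regularity and with resolutions that are linear for $p$ steps (Corollary 17).

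These lower bounds concern the equations of a variety. They are not lower bounds for invariance checking itself.

Both results come from one construction. Given a computation in exponential space, we produce in polynomial time a complex of free modules that is exact throughout a prescribed range, except possibly at the middle. There the homology is zero or one-dimensional, according to the outcome of the computation. A Mayr–Meyer ideal also encodes such an outcome, but its syzygies are not available in polynomial time. The range of exactness is what lets us confine the outcome to a single depth.

**Structure of the Paper.** Section 2 fixes conventions and introduces reductions between diagrams of finite sets. Section 3 constructs the complexes and ends with the main technical result, Theorem 12. Section 4 turns these complexes into varieties and derives the results above. Section 5 discusses earlier work, and Section 6 lists open questions. The appendix proves the matching upper bounds.

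## 2. Mathematical Background

### 2.1 Depth, Normality, and Regularity

Throughout, $k=\mathbb Q$, and unadorned tensor products are over $k$. Input polynomials are given as lists of terms. Variables have degree one unless we say otherwise.

A Noetherian ring $A$ satisfies $(S_p)$ if $\operatorname{depth}A_{\mathfrak p}\ge\min(p,\dim A_{\mathfrak p})$ for every prime $\mathfrak p$. It satisfies $(R_p)$ if it is regular in codimension at most $p$. It is reduced exactly when it satisfies $(R_0)$ and $(S_1)$, and normal exactly when it satisfies $(R_1)$ and $(S_2)$. We use the depth lemma and the Auslander–Buchsbaum formula without comment [5].

The *regularity* of a graded module $M$ over a polynomial ring is the largest $d-i$ such that $\operatorname{Tor}_i(M,k)_d\ne0$. A homogeneous ideal $I\subset T$ has *property $N_p$* if $\operatorname{Tor}_i(T/I,k)$ is concentrated in degree $i+1$ for $1\le i\le p$.

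An irreducible complex variety defined over $\mathbb R$ is totally real exactly when it has a smooth real point [8, Theorem 12.6.1].

### 2.2 Complexes and Windows

Differentials lower homological degree. Two complexes *agree in the window $m$* if their homology modules $H_i$ are isomorphic for $|i|\le m$. We use two operations that preserve this window:

* discarding all terms outside the interval $[-m-1,m+1]$, which we call *cutting down*;
* removing a subcomplex or quotient complex that has no homology in $[-m-1,m+1]$.

Let $M$ be a nonnegatively graded module over a polynomial ring $T$. The Koszul resolution of the diagonal gives a functorial free resolution of $M$:

$$\mathsf K_\infty(M)=T\otimes\Lambda^\bullet T_1\otimes M,\qquad \partial=\sum_z\bigl(z\otimes\iota_z\otimes1-1\otimes\iota_z\otimes z\bigr).$$

Here $z$ runs over the variables and $\iota_z$ is contraction. Let $\mathsf K_s(M)$ be the subcomplex formed by the summands $T\otimes\Lambda^iT_1\otimes M_d$ with $i+d\le s$.

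**Lemma 1.** *If $\operatorname{Tor}_i(M,k)_d=0$ for all $i<t$ and $d>s$, then $\mathsf K_\infty(M)/\mathsf K_s(M)$ has no homology in degrees below $t$.*

*Proof.* Filter by the subcomplexes $\mathsf K_d(M)$. The $i$-th homology of $\mathsf K_d(M)/\mathsf K_{d-1}(M)$ is $T\otimes\operatorname{Tor}_i(M,k)_d$. ∎

### 2.3 Families and Reductions

For a finite category $\mathcal C$, let $k\mathcal C$ be its category algebra. A functor $W$ from $\mathcal C$ to finite sets gives a left $k\mathcal C$-module $kW=\bigoplus_x k[W(x)]$, which we place in internal degree zero. Tensoring the projective right module $1_xk\mathcal C$ with $kW$ gives $k[W(x)]$. A complex of projective right modules is therefore a template into which different functors can be substituted.

**Definition 2.** A *family* on $\mathcal C$ is a sequence of functors $W_L$ from $\mathcal C$ to finite sets, defined for all large $L$.

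Our categories will consist of sequences of maps, with two sequences identified when they agree for all large $L$. Thus an equality of composites that holds for all large $L$ also holds in the category.

**Definition 3.** A family $W_L$ on $\mathcal C$ *reduces* to a family $W'_L$ on $\mathcal C'$, with *window* $m$ and *shift* $\Delta_L$, if the following data exist, independently of $L$:

* a polynomial ring $T$;
* a bounded complex $\Phi$ of finitely generated, nonnegatively graded projective right $T\otimes k\mathcal C'$-modules, with a commuting left action of $k\mathcal C$.

We require that, for all large $L$, the complex $\Phi\otimes_{k\mathcal C'}kW'_L$ agree in the window $m$ with the module $kW_L(-\Delta_L)$. The isomorphism must be $T\otimes k\mathcal C$-linear, with the variables of $T$ acting as zero on $kW_L$.

**Lemma 4 (Substitution).** *Let $\Phi$ be such a reduction, and let $N$ be a complex of projective right $k\mathcal C$-modules in homological degrees $[-l,l]$. Then $N\otimes_{k\mathcal C}\Phi\otimes_{k\mathcal C'}kW'_L$ agrees with $N\otimes_{k\mathcal C}kW_L(-\Delta_L)$ in the window $m-l$, naturally in $N$.*

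*Proof.* Put $M=\Phi\otimes_{k\mathcal C'}kW'_L$ and consider the canonical maps $M\leftarrow\tau_{\ge0}M\to H_0(M)$. The cokernel of the first has homology only in degrees at most $-m-1$. The kernel of the second has homology only in degrees at least $m+1$. Tensoring with $N$ moves these bounds by at most $l$. Now apply the long exact sequences. ∎

## 3. Complexes with One Hidden Homology Class

We first find a family $U_L$, built from binary words of length $L$, that can simulate every easily computable family. We then show that $U_{rL}$ can be expressed using words of length $KL$, where $K$ does not depend on $r$. Taking $r=2K$ halves the word length at the price of a constant number of variables. Iterating this step makes exponentially long words available.

### 3.1 The Queue Family

For $w\in\{0,1\}^L$ and a binary word $\beta$, write $w\triangleleft\beta$ for the last $L$ letters of $w\beta$.

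**Definition 5.** Fix $a$. An object $x$ of the category $\mathcal Q_a$ consists of a *level* $0\le\ell\le a$ and a list, possibly empty, of at most $a$ words of length $\ell$. The set $U_L(x)$ consists of all tuples $(w_1,w_2,\ldots)$ of words of length $L$ having these prefixes. We call the $w_i$ *registers*.

A morphism from level $\ell$ to level $\ell'\le\ell$ is a sequence of maps $U_L(x)\to U_L(x')$ in which every output register is given by a fixed formula

$$w_i\triangleleft\beta\quad\text{or}\quad 0^L\triangleleft\beta,\qquad |\beta|\le\ell-\ell'.$$

These maps are closed under composition, and $\mathcal Q_a$ is finite.

**Lemma 6 (Blocks).** *Put $A=k\mathcal Q_a$. For every $r$ there is a finite-dimensional $(A,A^{\otimes r})$-bimodule $\Theta$, projective on the right, such that $kU_{rL}\cong\Theta\otimes_{A^{\otimes r}}(kU_L)^{\otimes r}$ for all large $L$.*

*Proof.* Split each register into blocks $w^1,\ldots,w^r$ of length $L$. If $x$ has level $\ell$, partition $U_{rL}(x)$ according to the first $\ell$ letters of every block. Each piece is a product $U_L(x_1)\times\cdots\times U_L(x_r)$.

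The $i$-th block of $w\triangleleft\beta$ is $w^i\triangleleft\beta^i$, where $\beta^r=\beta$ and, for $i<r$, the word $\beta^i$ consists of the first $|\beta|$ letters of $w^{i+1}$. These letters are constant on a piece. Hence a morphism sends each piece into one piece by a product of $r$ morphisms of $\mathcal Q_a$.

The factors of this product are uniquely determined, since all the sets are nonempty. They are therefore compatible with composition. Take $\Theta$ to be the sum of the modules $1_{x_1}A\otimes\cdots\otimes1_{x_r}A$ over all pieces. ∎

### 3.2 Simulation by Queues

A *queue machine* has a finite control and eight registers of length $L$. In one step it reads the first letter of every register. It then accepts, rejects, or changes state and replaces each register $w$ by one of $w$, $w\triangleleft0$, $w\triangleleft1$, $0^L$. It is *mortal* if, for all large $L$, it halts from every configuration.

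**Lemma 7.** *From a deterministic Turing machine with three binary tapes one can construct, in polynomial time, a mortal queue machine that simulates it correctly whenever it uses at most $L$ cells per tape and fewer than $2^L$ steps.*

*Proof.* Store each tape cyclically in one register, and use a second register per tape to mark its end. Moving a head forward rotates both registers once. Moving it backward rotates them $L-1$ times.

The seventh register controls these loops. It is reset to zero, receives a $1$ in each iteration, and ends the loop when its first letter is $1$. This gives $L$ iterations, or $L-1$ if one letter is appended beforehand. Every loop terminates, even if entered in an arbitrary configuration.

The eighth register is a counter, incremented by one such loop after each simulated step. The machine rejects on overflow. From any configuration, the current simulated step finishes and all subsequent increments are correct. Hence the machine is mortal. ∎

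In the next proposition it is essential that $a$ depend only on the window.

**Proposition 8 (Simulation).** *For every $m$ there is an integer $a(m)$ such that the following hold for $a\ge a(m)$.*

1. *Let $W_L$ be a family on any finite category $\mathcal D$, with $W_L(x)\subseteq\{0,1\}^{KL}$ for a constant $K$. Suppose that the graph of each map $W_L(f)$ is decidable in logarithmic space, uniformly in $L$. Then $W_L$ reduces to the family $U_{KL}$ on $\mathcal Q_a$, with window $m$ and shift zero.*
2. *From a mortal queue machine one can compute in polynomial time a bounded complex $N$ of finitely generated projective right $k\mathcal Q_a$-modules with the following property. For all large $L$, the complex $N\otimes_{k\mathcal Q_a}kU_L$ agrees in the window $m$ with $k$ if the machine accepts when started with zero registers, and with $0$ otherwise.*

*Proof.* **The construction.** For each morphism $f$ of $\mathcal D$, Lemma 7 gives a mortal machine with registers of length $KL$ that recognizes the graph of $W_L(f)$ for large $L$. Its configuration graph has one edge from each configuration to its successor, and two additional vertices, $\mathrm{acc}$ and $\mathrm{rej}$. By mortality it is a disjoint union of two trees. Regard it as a simplicial set $G(f)$. Its $q$-simplices consist of one copy of the vertices and $q$ copies of the edges.

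Let $\sigma=(x_0\to\cdots\to x_p)$ be a chain of morphisms, with composites $f_{ij}:x_i\to x_j$ for $i\le j$. Put

$$\Omega_\sigma=(\{0,1\}^{KL})^{p+1},\qquad G_\sigma=\prod_{i\le j}G(f_{ij}).$$

Let $\mathrm{st}:\Omega_\sigma\to G_\sigma$ start the $(i,j)$-th machine on $(w_i,w_j)$. Write $\mathrm{acc}$ also for the vertex at which all the machines accept. Consider the sets

$$\Xi(\sigma,t,q)=\Omega_\sigma\times\bigl((G_\sigma)_q\bigr)^t.$$

They carry three commuting systems of maps:

* The simplicial faces lower $q$.
* The cofaces raise $t$. Applied to $(w;g_1,\ldots,g_t)$, they insert $\mathrm{st}(w)$ at the front, duplicate one $g_i$, or append $\mathrm{acc}$.
* Deleting $x_i$ from $\sigma$ lowers $p$. This forgets $w_i$ and the machines involving the index $i$.

Alternating sums make

$$\bigoplus_{\sigma,t,q}k\mathcal D1_{x_p}\otimes k[\Xi(\sigma,t,q)]$$

a triple complex, of total degree $p-t+q$. When $x_p$ is deleted, we also multiply the first factor on the right by $f_{p-1,p}$. Keep only the terms with

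$$p\le m+1,\qquad t\le2m+3,\qquad q\le3m+5.$$

**Its homology.** Every component of $G_\sigma^t$ is contractible. Thus the homology in the $q$ direction occurs only at $q=0$ and at the cutoff. The cutoff contributes in total degrees at least $m+2$. Within the window, we may therefore replace $G_\sigma$ by the finite set $\Pi=\pi_0(G_\sigma)$.

The complex in the $t$ direction is now a truncation of the dual of the bar complex computing $\operatorname{Tor}^{k^\Pi}(k^{\Omega_\sigma},k)$. Since $k^\Pi$ is semisimple, its homology occurs only at $t=0$ and at the cutoff. The cutoff contributes in total degrees at most $-m-2$.

At $t=0$ we obtain the span of the tuples accepted by all the machines. These tuples are $(w,f_{01}w,\ldots,f_{0p}w)$ with $w\in W_L(x_0)$. The remaining complex is the bar resolution of $kW_L$, cut off at $p=m+1$. This gives the required homology.

**Independence of $L$.** Partition $\Xi(\sigma,t,q)$ according to the control states, the copies of the edge or vertex sets involved, and the first $q$ letters of every register. Each piece is a set of the queue family, of level $q$. Both the level and the number of registers are bounded in terms of $m$ alone.

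A simplicial face performs at most one step of each machine and lowers the level by one. The other maps only copy registers, forget them, or create zero registers. Thus every structure map sends each piece into one piece by a morphism of $\mathcal Q_a$. The identities among these maps hold for all large register lengths, and so hold in $\mathcal Q_a$. Replacing each piece $x$ by $1_xk\mathcal Q_a$ gives the complex $\Phi$ for part 1.

For part 2, use only the $(t,q)$ directions, with $\Omega$ a point and $G$ the configuration graph of the given machine. The number of pieces is polynomial in the number of states. ∎

### 3.3 Sparse Models

Let $V_1,\ldots,V_r$ be nonzero finite-dimensional graded vector spaces. We call the indices $1,\ldots,r$ *sites*. Consider a complex

$$C=\bigoplus_tP_t\otimes V_1\otimes\cdots\otimes V_r$$

of graded modules over an algebra $\Gamma$, where the sum is finite and $\Gamma$ acts on the factors $P_t$.

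We call $C$ *$h$-local* if each index $t$ has a homological degree $|t|\in[-h,h]$ and a set $\operatorname{supp}(t)$ of at most $h$ sites, subject to the following condition. The component of the differential from $t$ to $t'$ vanishes unless $\operatorname{supp}(t')\subseteq\operatorname{supp}(t)$, and it acts as the identity on the factors outside $\operatorname{supp}(t)$.

At each site put $O_i=k[u_i,v_i]$. Choose a graded quotient $Y_i$ of $O_i$ of finite length, together with an embedding of $X_i=V_i(-\Delta_i)$ in the socle of $Y_i$. Put $J_i=Y_i/X_i$.

**Lemma 9 (Sparse model).** *Let $C$ be $h$-local, and put $c=4h+3m+3$. There is a bounded complex $C^\flat$ over $\Gamma\otimes O_1\otimes\cdots\otimes O_r$ that agrees with $C(-\sum\Delta_i)$ in the window $m$. Its summands have the form*

$$P_t\otimes M_1\otimes\cdots\otimes M_r,\qquad M_i\in\{O_i,X_i,Y_i,J_i\},$$

*and at most $c$ of the $M_i$ have finite length. For fixed $h$ and $m$, there are $O(r^c)$ summands for each $t$.*

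*Proof.* Omitting the site index, let $Q$ be the complex

$$O^+\xrightarrow{\ f\mapsto(f,\bar f)\ }O\oplus Y\xrightarrow{\ (g,y)\mapsto\bar g-\bar y\ }J$$

in degrees $1,0,-1$, where $O^+$ is a copy of $O$. The inclusion $X\subset Y$ is a quasi-isomorphism $X\to Q$.

In the summand with index $t$, use $X_i$ at the sites of $\operatorname{supp}(t)$ and $Q_i$ at all other sites. A component from $t$ to $t'$ acts as before and then applies $X_i\to Q_i$ at the sites that leave the support. This gives a complex $\widehat C$. Filtering by $|t|$ shows that $C(-\sum\Delta_i)\to\widehat C$ is a quasi-isomorphism.

Call the factors $X,O^+,Y$ *positive*, the factor $O$ *neutral*, and the factor $J$ *negative*. Let $\pi$ and $\mu$ be the numbers of positive and negative factors in a summand. The differential never increases $\pi$ and never decreases $\mu$.

First divide by the subcomplex on which $\mu>h+m+1$. Filter that subcomplex by $|t|$ and by the set of negative sites. The complex $O^+\to O\oplus Y$ has homology only in degree zero. Hence each graded piece has homology only in degree $|t|-\mu\le-m-2$.

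In the quotient, let $C^\flat$ be the subcomplex on which $\pi\le3h+2m+2$. Filter the part thereby removed by $|t|$ and by the signs of all sites. The surjection $O^+\to Y$ has homology only in degree one. Hence each graded piece has homology only in degree

$$|t|+\bigl(\pi-\#\operatorname{supp}(t)\bigr)-\mu\ \ge\ -2h+(3h+2m+3)-(h+m+1)=m+2.$$

Both operations preserve the window. In $C^\flat$ we have $\pi+\mu\le c$, which gives the remaining assertions. ∎

### 3.4 Halving the Word Length

**Proposition 10 (Compression).** *For every $a$ and $m$ there is a constant $K$ with the following property. For every $r$, the family $U_{rL}$ on $\mathcal Q_a$ reduces, with window $m$ and shift at least $2^L$, to a family $W_L$ of subsets of $\{0,1\}^{KL}$ whose maps have graphs decidable in logarithmic space.*

*Proof.* Put $A=k\mathcal Q_a$ and $V=kU_L$.

**Step 1: a local complex.** In Lemma 6, replace each copy of $V$ by its bar resolution over $A$. We obtain a resolution of $kU_{rL}$ with summands

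$$\Theta\otimes A^{\otimes p_1}\otimes\cdots\otimes A^{\otimes p_r}\otimes V^{\otimes r}.$$

Keep those with $\sum p_i\le m+1$. This complex of left $A$-modules is $(m+1)$-local, with support $\{i:p_i>0\}$.

For large $L$, encode the basis of $V$ by integers below $D=2^{(a+1)L}$, concatenating the name of the object with the registers. Put $Y=k[u,v]/(u,v)^D$, and send the basis element with code $i$ to $u^iv^{D-1-i}$. Apply Lemma 9. The shift is $r(D-1)$, and the constant $c$ depends only on $m$.

**Step 2: moving generators to degree zero.** Put $s=2m+3$, and add variables $y_1,\ldots,y_s$ at every site. Let $\mathbb E=k[y_1^{-1},\ldots,y_s^{-1}]$ be the graded injective hull of $k$ over $k[y]$. The Koszul differential gives a coresolution of $k$ with terms $\mathbb E(q)\otimes\Lambda^qk^s$. Consequently each $M\in\{X,Y,J\}$ has a functorial coresolution $M\to M^\bullet$, where

$$M^q=(M\otimes\mathbb E(q))_{\ge0}\otimes\Lambda^qk^s.$$

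Replace each finite length factor $M$ of $C^\flat$ by $M^\bullet$. Keep the factors $O$, with the $y_i$ acting as zero, and compose each map $O\to M$ with $M\to M^0$. No map goes from a finite length factor to $O$, so this produces a quasi-isomorphic complex. Cut it down to $[-m-1,m+1]$.

Over $k[u,v,y]$, the module $M\otimes\mathbb E(q)$ has $\operatorname{Tor}_i(-,k)=0$ for $i<s$, by the Künneth formula. Its quotient by the nonnegative part lives in degrees at most $-1$, so $\operatorname{Tor}_{i+1}$ of that quotient lives in degrees at most $i$. Therefore

$$\operatorname{Tor}_i(M^q,k)_d=0\qquad\text{for } i<s,\ d>i.$$

The same holds for $O$. By the Künneth formula, it holds for every term of our complex over the ring $T$ of all variables at all sites.

Now apply $\mathsf K_s$ termwise. By Lemma 1, the result differs from the complex obtained using $\mathsf K_\infty$ by a quotient with no homology below degree $s-m-1=m+2$. We have thus obtained a complex of free $T$-modules that agrees with $kU_{rL}(-r(D-1))$ in the window $m$.

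**Step 3: the new family.** Let $B_d(M)$ be the monomial basis of $(M\otimes\mathbb E)_d$. Each summand of the resulting complex is the tensor product of three factors:

* the ring $T$;
* a finite-dimensional left $A$-module independent of $L$;
* the span of a product of at most $c$ sets $B_d(M)$, with $0\le d\le2s$.

On the last factor, the differential is a linear combination of products of partial maps. These maps multiply by a variable, apply a morphism of $\mathcal Q_a$ to $X$, apply $X\to Y$ or $Y\to J$, or select a fixed monomial in the image of $O$. The coefficients do not depend on $L$. The verification that the differential squares to zero uses only that certain composites of these maps are equal or nowhere defined.

Adjoin a base point to every product set, and send undefined values to it. Let $\mathcal D$ be generated by these maps and all constant maps to base points, and let $W_L$ be the resulting family. The category is finite: apart from the actions of the finite category $\mathcal Q_a$, a nonidentity generator at a site raises $d$, moves along $X\to Y\to J$, or leaves the one-point factor associated with $O$.

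The sum $\varepsilon$ of the constant endomorphisms with value the base point is a central idempotent of $k\mathcal D$. The module $(1-\varepsilon)kW_L$ is the span of our sets with the base points set to zero. The same formulas therefore define a complex $\Phi$ of projective modules over $T\otimes(1-\varepsilon)k\mathcal D$, and hence over $T\otimes k\mathcal D$. This is the required reduction.

Finally, an element of $B_d(M)$ is given by $s+2$ exponents of absolute value below $D$. Thus

$$K=c(s+2)(a+1)+1$$

suffices. The choice of sites belongs to the object of $\mathcal D$ and need not be stored in the word, so $K$ is independent of $r$. Membership and the graphs of the maps are tested by a fixed number of additions, comparisons and shifts, all possible in logarithmic space. ∎

**Corollary 11 (Halving).** *For every $m$ there are $a\ge a(m)$ and $K$ such that, on $\mathcal Q_a$, the family $U_{2KL}$ reduces to $U_{KL}$ with window $m$ and shift at least $2^L$.*

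*Proof.* Choose $a\ge\max(a(m),a(2m+1))$, then $K$ from Proposition 10, and finally $r=2K$. Cut the resulting reduction down to $[-m-1,m+1]$. Compose it with the reduction of window $2m+1$ from Proposition 8, using Lemma 4. ∎

### 3.5 Complexes of Polynomial Size

Applying Corollary 11 a total of $n$ times uses only $O(n)$ variables, but gives exponential rank. One more application of Lemma 9 removes this growth.

**Theorem 12 (Gap complexes).** *Fix $e\ge1$ and a language $\mathsf L\in\mathrm{EXPSPACE}$. There are a constant $\delta$ and a polynomial-time algorithm that maps a word $\omega$ to a bounded complex $C$ of finitely generated graded free modules over $R=k[z_1,\ldots,z_\nu]$, with $\nu\ge e+3$, such that:*

1. *all free generators have degrees in $[0,\delta]$;*
2. *all homology modules are torsion, and $H_i(C)=0$ for $0<|i|\le e$;*
3. *if $\omega\in\mathsf L$, then $H_0(C)=0$;*
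4. *if $\omega\notin\mathsf L$, then $H_0(C)\cong k(-\Delta)$ with $\Delta\ge2^{2^{|\omega|}}+\delta$.*

*Proof.* Take $a,K,T,\Phi$ from Corollary 11 with $m=2e+1$, valid for $L\ge L_0$. Put $A=k\mathcal Q_a$. These data do not depend on $\omega$ and are built into the algorithm.

**Iteration.** Apply Lemma 7 to a Turing machine that writes $\omega$ and accepts exactly when $\omega\notin\mathsf L$. Choose $n$, polynomial in $|\omega|$, so large that registers of length $2^nKL_0$ suffice. Let $N$ be the complex from Proposition 8(2), cut down to $[-e-1,e+1]$.

Let $F$ be the operation of tensoring with $\Phi$ over $A$ and cutting down to this interval, using fresh variables each time. By Lemma 4, the complex

$$F^n(N)\otimes_AkU_{KL_0}\tag{1}$$

agrees in the window $e$ with $0$ if $\omega\in\mathsf L$, and otherwise with $k(-\Delta)$ for some $\Delta\ge2^{2^{n-1}}$.

**A local description of the iteration.** Let $B$ be the finite-dimensional algebra whose right modules are the complexes of right $A$-modules in degrees $[-e-1,e+1]$. The functor $F$ is right exact and preserves direct sums. Hence $F=-\otimes_B\Psi$ for the fixed bimodule $\Psi=F(B)$, which is graded free over $T$. Write $\Psi=T\otimes V$. Similarly, the last tensor product in (1) is $-\otimes_B\Omega$ for a fixed complex $\Omega$ of left $B$-modules in degrees $[-e-1,e+1]$.

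Each $F^i(N)$ is termwise projective over $A$. Its bar resolution over $B$ is therefore split exact in each of these terms, and remains exact under $F$ and under $-\otimes_AkU_{KL_0}$. Contracting from left to right shows that (1) is quasi-isomorphic to the iterated bar complex

$$\bigoplus_{p_0,\ldots,p_n}N\otimes B^{\otimes p_0}\otimes\Psi\otimes B^{\otimes p_1}\otimes\cdots\otimes\Psi\otimes B^{\otimes p_n}\otimes\Omega.$$

Only the subcomplex with $\sum p_i\le2e+2$ matters in the window $e$. It is $(4e+4)$-local over $T^{\otimes n}$. The sites are the $n$ copies of $V$, and a site belongs to the support when an adjacent $p_i$ is nonzero.

**The final sparse model.** Let $V$ have a basis of degrees $d_1,\ldots,d_b\in[0,\tau)$. The monomials $u^{i\tau}v^{(b-i)\tau+d_i}$ are pairwise incomparable under divisibility. Let $Y$ be the quotient of $k[u,v]$ spanned by their divisors. These monomials embed $V(-b\tau)$ in the socle of $Y$.

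Apply Lemma 9 with window $e$. Replace each finite length factor $M$ by $\mathsf K_\infty(M)$ over the ring of its own site. Lift $O\to M$ by $1\mapsto1\otimes1\otimes\bar1$. This respects all the maps and gives a quasi-isomorphic complex of free modules.

There are polynomially many summands. Each has a bounded number of factors other than $O$, and these factors come from a fixed finite list. Thus each summand has rank $O(\dim N)$ and generators of bounded nonnegative degree. The differential can be written down in polynomial time from $N$ and the fixed data.

Finally, take the cone of multiplication by one new variable. This leaves the homology unchanged, with the new variable acting as zero, and so makes it torsion. The constant $\delta$ does not depend on $n$. Increasing $n$ therefore gives the required lower bounds on $\nu$ and $\Delta$. ∎

## 4. From Complexes to Totally Real Varieties

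### 4.1 A Variety with Prescribed Depth

We use a generic Bourbaki ideal, arranged so that its generators can be computed without taking greatest common divisors.

Let $\partial:R^a\to R^b$, with $b\ge2$, have cokernel $E$ of rank $\kappa$. Assume that $E$ is free at every prime of height at most two. Let $y$ be a new variable, and put

$$\phi=(\partial\mid y\mathbf1_b),\qquad M=\operatorname{im}\phi\subseteq R[y]^b.$$

Let $Z$ be an $(a+b)\times(b-1)$ matrix of new variables, and put $S=R[y,Z]$. With $\phi_i$ denoting the columns of $\phi$, define

$$I=\bigl(y^{-\kappa}\det(\phi Z\mid\phi_i):1\le i\le a+b\bigr).\tag{2}$$

Call a prime $\mathfrak P$ of $S$ *special* if $y\in\mathfrak P$ and $E$ is not free at $\mathfrak p=\mathfrak P\cap R$.

**Lemma 13.** *The expressions in (2) are polynomials, and the following hold over every extension field of $k$.*

1. *The nonspecial part of $\operatorname{Spec}S/I$ is integral, normal and Cohen–Macaulay. It has codimension two and a smooth rational point.*
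2. *There is an exact sequence $0\to S^{b-1}\to M\otimes_{R[y]}S\to I\to0$.*
3. *Every special prime contains $I$ and satisfies*
$$\operatorname{depth}(S/I)_{\mathfrak P}=\operatorname{depth}E_{\mathfrak p}+(\operatorname{ht}\mathfrak P-\operatorname{ht}\mathfrak p-1).$$

*Proof.* The module $M$ is the kernel of $R[y]^b\to E$, where $y$ acts as zero on $E$. Where $E$ is free over $R$, a change of basis identifies $M$ with $R[y]^{b-\kappa}\oplus yR[y]^\kappa$. Where $y$ is invertible, $M=R[y]^b$. Thus, away from the special locus, $M$ is locally free and $y^{-\kappa}\det$ trivializes $\Lambda^bM$. The expressions in (2) are regular in codimension one and hence are polynomials.

Locally on this open subset of $\operatorname{Spec}R[y]$, the surjection onto $M$ splits. A linear change of the variables $Z$ then makes $\phi Z$ a generic $b\times(b-1)$ matrix in a basis of $M$. The ideal $I$ becomes its ideal of maximal minors. That determinantal ring is a normal Cohen–Macaulay domain of codimension two, and is smooth at matrices of rank $b-2$ [7]. This proves part 1.

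The Hilbert–Burch theorem gives part 2 at nonspecial primes. Let $\overline M$ be the cokernel of the injective map $S^{b-1}\to M\otimes_{R[y]}S$. Since $M$ is torsion-free, the depth lemma shows that no special prime is associated to $\overline M$. The kernel of the surjection $\overline M\to I$ is supported at special primes, so it is zero. This proves part 2.

At a special prime, $M\otimes_{R[y]}S$ has projective dimension $\operatorname{pd}E_{\mathfrak p}\ge1$. By part 2, so does $I$. In particular $I_{\mathfrak P}$ is proper, and $\operatorname{pd}(S/I)_{\mathfrak P}=1+\operatorname{pd}E_{\mathfrak p}$. The Auslander–Buchsbaum formula gives part 3. ∎

### 4.2 Normality and Serre's Conditions

**Theorem 14.** *Fix $e\ge1$, an integer $0\le j\le e$, and $\mathsf L\in\mathrm{EXPSPACE}$. From a word $\omega$ one can compute in polynomial time homogeneous polynomials over $\mathbb Q$, of polynomially bounded degree, whose complex zero set is irreducible and totally real. Over $\mathbb Q$, $\mathbb R$ and $\mathbb C$, the quotient ring has the following properties.*

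1. *If $\omega\in\mathsf L$, it is a normal domain satisfying $(S_{e+1})$.*
2. *If $\omega\notin\mathsf L$, it satisfies $(S_j)$ but not $(S_{j+1})$. It is a domain when $j\ge1$ and is normal when $j\ge2$. Its regularity is at least $2^{2^{|\omega|}}$.*

*Apart from the regularity assertion, the same holds with inhomogeneous polynomials of degree at most two.*

*Proof.* Let $C$ be the complex of Theorem 12. Put $\mathfrak m=(z_1,\ldots,z_\nu)$ and $E_i=\operatorname{coker}(C_{i+1}\to C_i)$.

**Depth of the modules.** Wherever $H_i(C)$ vanishes, there is an exact sequence

$$0\to E_i\to C_{i-1}\to E_{i-1}\to0.$$

If $\omega\in\mathsf L$ or $\mathfrak p\ne\mathfrak m$, then $(E_j)_{\mathfrak p}$ is consequently an $(e+1)$-st syzygy. It is therefore free or has depth at least $e+1$, and it is free when $\operatorname{ht}\mathfrak p\le e+1$.

If $\omega\notin\mathsf L$, then $E_0$ contains $k(-\Delta)$, and $E_j$ is a $j$-th syzygy of $E_0$. Hence

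$$\operatorname{depth}(E_j)_{\mathfrak m}=j,\qquad \operatorname{Tor}_{\nu-j}(E_j,k)_{\Delta+\nu}\ne0.\tag{3}$$

Apply Lemma 13 to $E=(E_j\oplus R)^2$, presented by two equal diagonal blocks. Its rank $\kappa$ can be computed from alternating sums of the ranks of the $C_i$, because all homology of $C$ is torsion.

**Irreducibility.** By the depth formula, the only special prime that can be associated to $I$ is $\mathfrak P_0=(\mathfrak m,y)S$. This occurs only when $j=0$ and $\omega\notin\mathsf L$.

We claim that $\mathfrak P_0$ is not minimal over $I$. Otherwise, after localizing there, $S/I$ would have finite length and $\operatorname{Ext}^1(I,S)$ would vanish. The sequence in Lemma 13(2) would split. For $M'=M\otimes_{R[y]}S_{\mathfrak P_0}$, the module $M'^{**}/M'$ would then be nonzero and cyclic. But it is a direct sum of two isomorphic modules, which is impossible over a local ring.

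No special prime is therefore minimal. By Lemma 13(1), $\mathbf V_{\mathbb C}(I)$ is irreducible, has codimension two, and is totally real.

**Serre's conditions.** Special primes have height at least $e+3\ge4$ in $S$, so $S/I$ satisfies $(R_1)$. If $\omega\in\mathsf L$, its depth at every special prime is at least $e+1$. If $\omega\notin\mathsf L$, these depths are at least $j$, and

$$\operatorname{depth}(S/I)_{\mathfrak P_0}=j<\nu-1=\dim(S/I)_{\mathfrak P_0}.$$

This proves the assertions about domains, normality and Serre's conditions for $S/I$.

**Short equations.** The columns of $\phi$ have degrees $d_i\le\delta+1$. Give the entries in row $i$ of $Z$ the positive weight $\delta+2-d_i$. Then the polynomials (2) are weighted homogeneous.

Berkowitz's algorithm [9] computes the determinants by division-free circuits of polynomial size. Computing coefficientwise in $y$ performs the division by $y^\kappa$. Splitting gates into homogeneous components [10] gives homogeneous circuits of polynomial size and degree. The gates of degree zero are rational numbers of polynomial length, since the determinant algorithm is an iterated matrix product.

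Introduce a variable for each gate of positive degree, impose its defining equation, and set the outputs to zero. These equations have ordinary degree at most two and at most three terms each. Their quotient ring is isomorphic to $S/I$. This proves the last sentence of the theorem.

**Homogeneous equations.** Replace each variable $\xi$ of weight $w\ge2$ by $\xi_1^w+\xi_2^w-\xi_3^w$, using new variables of degree one. The equations become homogeneous and retain polynomial size.

This substitution is faithfully flat, and its fibers are geometrically integral, normal and Cohen–Macaulay. It therefore preserves irreducibility, and it preserves and reflects $(R_0)$, $(R_1)$ and every $(S_p)$ [6, Theorem 23.9]. Every real fiber has a smooth real point, so total reality is preserved too.

**Regularity.** Suppose $\omega\notin\mathsf L$. By (3), $\operatorname{Tor}^{R[y]}_{\nu-j}(M,k)$ is nonzero in degree $\Delta+\nu+1$. By Lemma 13(2), it injects into $\operatorname{Tor}^S_{\nu-j}(I,k)$ after a degree shift. This shift is at least $-\delta$, because some generator of degree at most $\delta+1$ maps to a nonzero element of the proper ideal $I$.

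Adding the gate equations tensors the minimal resolution of $S/I$ with a Koszul complex. The subsequent flat graded substitution preserves graded Betti numbers. The final quotient ring thus has regularity at least $\Delta-\delta\ge2^{2^{|\omega|}}$. ∎

**Proposition 15 (Appendix).** *For ideals with rational generators, one can decide in exponential space whether the quotient ring is reduced, is normal, or satisfies $(S_p)$.*

**Corollary 16.** *The following problems are EXPSPACE-complete under polynomial-time many-one reductions, even for homogeneous ideals whose complex zero sets are promised to be irreducible and totally real:*

1. *normality of the quotient ring, even if the ideal is promised to be prime;*
2. *condition $(S_p)$, for fixed $p\ge1$, even if $(S_{p-1})$ is promised, together with normality when $p\ge3$;*
3. *radicality of the ideal.*

*Moreover, fix $p$. Any decision problem that rejects all nonradical ideals, and accepts all homogeneous prime ideals with totally real zero set and normal $(S_p)$ quotient, is EXPSPACE-hard.*

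*Proof.* Use Proposition 15 and apply Theorem 14 with $j=1$, $j=p-1$ and $j=0$, respectively. For the last assertion take $j=0$ and $e\ge p$. ∎

The last assertion applies to the hypotheses of the invariance criterion in [1]. It also applies to every sound test of those hypotheses that accepts the normal, totally real varieties just described.

### 4.3 Bounds on Regularity

**Corollary 17.** *For every $p\ge2$ there is a constant $c$ such that, for every $n\ge2$, each of the following exists in at most $n^c$ variables over $\mathbb Q$, with regularity at least $2^{2^n}$:*

1. *a homogeneous, absolutely prime ideal generated in degrees at most $n^c$, whose quotient ring is normal and satisfies $(S_p)$;*
2. *an ideal generated by quadrics and having property $N_p$.*

*Proof.* Take $\mathsf L=\varnothing$, $|\omega|=n$ and $e=p$. Part 1 is Theorem 14 with $j=p$.

For part 2, the complex $C$ supplies the beginning of a free resolution of $E_0$. Thus $\operatorname{Tor}_i(E_0,k)$ lives in degrees at most $\delta$ for $i\le p$. Put

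$$M=(E_0)_{\ge\delta}(\delta-1).$$

The quotient $E_0/(E_0)_{\ge\delta}$ lives in degrees below $\delta$. The long exact sequence therefore shows that $\operatorname{Tor}_i(M,k)$ is concentrated in degree $i+1$ for $i\le p$. The dimension of $M_1$ is polynomial in $n$.

Present the trivial extension $R\ltimes M$ as $R[w]/I$, with one new variable for each element of a basis of $M_1$. The ideal $I$ contains no linear forms. The exact sequence $0\to M\to R[w]/I\to R\to0$ shows that $\operatorname{Tor}^{R[w]}_i(R[w]/I,k)$ lives in degrees at most $i+1$ for $i\le p$. Hence $I$ has property $N_p$.

The class $H_0(C)$ gives a socle element of $R[w]/I$ of degree $\Delta-\delta+1$. This proves the regularity bound. ∎

## 5. Related Work

### 5.1 Testing Properties of Ideals

Mayr and Meyer [2] proved that ideal membership is EXPSPACE-hard. Geometric questions are often easier. For example, irreducible components can be counted in polynomial space [11].

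The closest earlier work on testing a ring's properties is that of Garg, Oliveira and Saxena [4]. Assuming the Generalized Riemann Hypothesis, they place primality testing in the polynomial hierarchy for radical ideals and for equidimensional Cohen–Macaulay ideals. For general ideals they record coNP-hardness and an EXPSPACE upper bound, and they leave open the complexity of testing radicality. Corollary 16 shows that normality remains EXPSPACE-complete under the stronger promise of primality.

Simmons and Platzer support their expectation of doubly exponential complexity with Chistov's lower bound for generators of prime components [12]. That bound concerns the size of an output and does not by itself apply to a decision problem.

### 5.2 Regularity

The Mayr–Meyer construction yields ideals of doubly exponential regularity [13]. Smooth projective varieties satisfy much smaller bounds [14], and Bayer and Mumford [3] conjectured a singly exponential bound for reduced equidimensional ideals. Corollary 17 shows that such a bound fails even for normal domains satisfying any fixed $(S_p)$.

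McCullough and Peeva [15] constructed prime ideals whose regularity is large compared with their multiplicity; see also [16]. The primes obtained in [15] from Mayr–Meyer ideals already have generators of very large degree, whereas ours have short equations.

### 5.3 Methods

The transfer of depth from modules to normal varieties of codimension two is due to Evans and Griffith [17]. For generic Bourbaki ideals, see [18]. The square-zero construction in Corollary 17 follows Ullery [19], and removing weights by a flat substitution is in the spirit of [15].

The cobar complex in Proposition 8 is that of Eilenberg and Moore [20]. Its use to remove the dependence on a particular computation is analogous to Higman's embedding theorem [21]. Iterating a size-reducing step is familiar from [2] and from compression of proof systems [22]. The ingredient specific to our argument is Lemma 9, whose bound is independent of the number of sites.

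## 6. Conclusion

Excluding embedded components does not make the depth properties of a polynomial ideal easy to decide. Normality and every fixed Serre condition retain the full difficulty of ideal membership, and no fixed Serre condition prevents doubly exponential regularity. Total reality does not change either conclusion.

Several questions remain. Our polynomial bounds depend on $p$, and we have not tried to optimize them. We obtain normal examples with homogeneous equations of polynomial degree or with inhomogeneous quadratic equations, but we have not obtained homogeneous quadratic ones. The construction also does not determine the complexity of testing unique factorization, or of testing total reality alone.

## Appendix

*Proof of Proposition 15.* Let the input have $n$ variables and degree at most $d$. Homogenize its generators with a variable $x_0$, and let $M$ be the quotient by the resulting ideal. Its regularity is at most $\rho=(2d)^{2^n}$ [23]. By Lemma 1, $\mathsf K_s(M)$ is a free resolution for $s=\rho+n+1$.

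Computing this resolution requires bases of the spaces $M_i$ for $i\le s$, together with their multiplication matrices. This is linear algebra on rational matrices of doubly exponential size. Such linear algebra takes space polylogarithmic in that size [9, 25]. Hence any entry of the resolution can be produced in exponential space. Setting $x_0=1$ gives a free resolution $(F,\partial)$ of the original quotient ring.

The properties in question are unchanged by extending scalars to $\mathbb C$. Let $X$ be the resulting affine scheme. At a closed point $\xi\in X$, the depth is $n-i$, where $i$ is the largest index such that

$$\operatorname{rank}\partial_i(\xi)+\operatorname{rank}\partial_{i+1}(\xi)<\operatorname{rank}F_i.$$

These ranks are determined by the vanishing of coefficients of the characteristic polynomials of $\partial_i\overline{\partial_i}^{\,T}$. The coefficients are polynomials in $2n$ real variables, have doubly exponential size, and are computable in exponential space.

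Let $Z_i$ be the closed set of points at which dimension exceeds depth by at least $i$. Then $(S_p)$ is equivalent to

$$\dim_\xi X-\dim_\xi Z_i\ge p+i\qquad\text{for all }1\le i\le n\text{ and all }\xi\in Z_i.$$

The singular locus of $X$ consists of the points at which the Jacobian of the input has rank below $n-\dim_\xi X$. Conditions $(R_0)$ and $(R_1)$ say that this locus has local codimension at least one and two, respectively.

A semialgebraic set has real dimension at least $t$ at $\xi$ exactly when its intersection with every ball about $\xi$ has a linear image in $\mathbb R^t$ with nonempty interior. Each of our conditions is therefore a first-order sentence over $\mathbb R$ with polynomially many variables and a bounded number of quantifier blocks. The number, degrees and coefficient lengths of its polynomials are doubly exponential.

For a bounded number of blocks, Renegar's algorithm [24] decides such a sentence in parallel time polynomial in the number of variables and in the logarithms of these three quantities, together with the time needed to evaluate its Boolean part. Here this is exponential parallel time, and hence exponential space [25]. Entries of the intermediate objects are recomputed when needed, so they need not be stored. ∎
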